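# Server Momentum under Partial Model Averaging: Limits and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial model averaging synchronizes one of $\tau$ parameter blocks per iteration, with the same traffic as periodic full averaging. Under periodic averaging, server momentum reduces the number of rounds on quadratics of condition number $\kappa$ from order $\kappa$ to order $\sqrt\kappa$. We ask how much of this acceleration survives when the blocks are synchronized at different times. For the local step size $1/L$ and linear time-invariant server optimizers, we determine the answer up to constants. With two blocks all of it survives. For every fixed $\tau\ge3$, heavy-ball and Nesterov server momentum need $\Theta(\kappa)$ rounds however they are tuned. The best server optimizer with $p$ buffers needs $\Theta(\kappa^{(2p+1)/(4p+1)})$ rounds, and the best with any number of buffers needs $\Theta(\sqrt{\kappa\ln\kappa})$. The optimal methods are explicit and use no extra communication. The lower bounds hold with identical workers and exact gradients.

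## 1 Introduction

FedAvg (McMahan et al. 2017) runs local SGD on many workers and averages their models every $\tau$ iterations. Lee et al. (2022) proposed to average one of $\tau$ blocks of parameters after every iteration instead. They obtained the same order of convergence as for FedAvg and suggested that their scheme can replace periodic averaging inside other federated algorithms.

Many of those algorithms treat the averaged displacement of the workers as a gradient and pass it to a server optimizer with momentum (Hsu et al. 2019; Wang et al. 2020; Reddi et al. 2021; Douillard et al. 2023). Streaming DiLoCo (Douillard et al. 2025) combines the two ideas by applying Nesterov momentum to each block when its turn comes. To our knowledge, all existing analyses of server acceleration assume that the blocks are synchronized simultaneously.

We therefore ask: *how fast can a server optimizer make partial averaging?* Table 1 gives the answer. The number of server buffers is irrelevant beyond one under periodic averaging, but it determines the exponent under partial averaging.

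| Server optimizer (best tuning) | Periodic averaging (known) | Partial averaging, $\tau\ge3$ |
|---|---|---|
| Heavy-ball or Nesterov | $\sqrt\kappa$ | $\kappa$ |
| One buffer | $\sqrt\kappa$ | $\kappa^{3/5}$ |
| Two buffers | $\sqrt\kappa$ | $\kappa^{5/9}$ |
| $p\ge1$ buffers | $\sqrt\kappa$ | $\kappa^{(2p+1)/(4p+1)}$ |
| Any number of buffers | $\sqrt\kappa$ | $\sqrt{\kappa\ln\kappa}$ |

*Table 1: Worst-case rounds per constant-factor error reduction on quadratics. Entries are tight up to constants depending on $\tau$ and $p$.*

**Contributions** –

1. We prove that three staggered blocks are enough to remove the acceleration of heavy-ball and Nesterov server momentum.
2. We construct server optimizers that accelerate partial averaging for every partition and every synchronization order.
3. We prove matching lower bounds for each fixed number of buffers and for an unrestricted number.

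## 2 Background

**Periodic Averaging with a Server Optimizer** – The $m$ workers minimize $\frac1m\sum_iF_i(\mathbf x)$. The server stores the model $\boldsymbol\theta$ that it last broadcast. At a synchronization it forms the *pseudo-gradient* $\Delta=\boldsymbol\theta-\frac1m\sum_i\mathbf x^i$.

A *server optimizer with $p$ buffers* keeps a vector $v\in\mathbb R^p$ for each coordinate and applies

$$\theta^+=\theta-\gamma\Delta-c^\top v,\qquad v^+=Bv+b\Delta .\tag{1}$$

The coefficients $\gamma\in\mathbb R$, $b,c\in\mathbb R^p$ and $B\in\mathbb R^{p\times p}$ are the same for all coordinates and rounds. We identify the optimizer with its transfer function

$$C(w)=\gamma+c^\top(wI-B)^{-1}b .$$

Redundant buffers can only add eigenvalues to the dynamics. We therefore use minimal realizations, for which the eigenvalues of $B$ are the poles of $C$.

**Server Momentum** – Plain averaging is $C=1$. For $\gamma>0$ and $0\le\beta<1$, heavy-ball and Nesterov momentum are

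$$C(w)=\frac{\gamma w}{w-\beta}\qquad\text{and}\qquad C(w)=\frac{\gamma((1+\beta)w-\beta)}{w-\beta}.\tag{2}$$

Our constructions combine several momentum buffers with positive weights and $0<\beta_n<1$:

$$v_n\leftarrow\beta_nv_n+\Delta\quad(n=1,\dots,p),\qquad \theta\leftarrow\theta-\gamma_0\Delta-\sum_{n=1}^p\gamma_nv_n .\tag{3}$$

## 3 Partial Model Averaging with a Server Optimizer

The coordinates are partitioned into $\tau$ blocks. A *round* consists of $\tau$ iterations of Algorithm 1.

> **Algorithm 1.** For $k=1,2,\dots$:
>
> 1. Every worker takes a step $\mathbf x^i\leftarrow\mathbf x^i-\eta\, g_i(\mathbf x^i)$.
> 2. Let $j\equiv k \pmod\tau$. The server forms $\Delta=\boldsymbol\theta_j-\frac1m\sum_i\mathbf x^i_j$.
> 3. The server applies (1) to block $j$.
> 4. Every worker sets $\mathbf x^i_j\leftarrow\boldsymbol\theta_j$.

With $C=1$ this is the algorithm of Lee et al. (2022). With Nesterov momentum it is Streaming DiLoCo with an SGD inner optimizer, without overlap or quantization. Remark 4 covers several local steps between consecutive blocks.

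## 4 Convergence Analysis

### 4.1 Preliminaries

**Assumptions** –

1. Common Hessian: $F_i(\mathbf x)=\frac12(\mathbf x-\mathbf x_i^*)^\top H(\mathbf x-\mathbf x_i^*)$, where $\frac L\kappa I\preceq H\preceq LI$ and $\kappa\ge2$. This includes IID quadratics.
2. Unbiased gradients: $\mathbb E[g_i(\mathbf x)]=\nabla F_i(\mathbf x)$.
3. Local step size: $\eta=1/L$.

**Notations** – Shift the minimizer to the origin and let $\mathbf u=\frac1m\sum_i\mathbf x^i$. In expectation, a local step multiplies $\mathbf u$ by $A=I-H/L$, and $0\preceq A\preceq(1-1/\kappa)I$. One round therefore acts linearly on the expectation of $(\mathbf u,\boldsymbol\theta,v)$.

Let $\rho(C)$ be the supremum of the spectral radius of this *round map* over all dimensions, partitions and Hessians. The *round complexity* is

$$N(C)=\frac1{1-\rho(C)},$$

with $N(C)=\infty$ if $\rho(C)\ge1$. It measures the asymptotic number of rounds per constant-factor reduction of the error. We also put

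$$\mu=1-(1-1/\kappa)^\tau\in[1/\kappa,\ \tau/\kappa],\qquad \Gamma=7+2\ln\tau .$$

Plain averaging has $N=1/\mu$. Under periodic averaging, the pseudo-gradient is $(I-A^\tau)\boldsymbol\theta$, whose matrix has spectrum in $[\mu,1]$. Heavy-ball momentum then achieves $O(\mu^{-1/2})$ (Polyak 1964), and so does Nesterov momentum. All proofs are in the Appendix.

### 4.2 Convergence Analysis for Standard Momentum

**Theorem 1.** *For each $\tau\ge3$ there is $c_\tau>0$ such that every optimizer in (2) satisfies $N(C)\ge c_\tau\kappa$.*

**Remark 1.** The parameters may depend on $\kappa$. The proof shows that, for large $\kappa$, the effective server learning rate $\gamma/(1-\beta)$ cannot exceed a constant depending on $\tau$. Beyond that constant, Algorithm 1 diverges on a quadratic of dimension $2\tau$.

### 4.3 Convergence Analysis for General Server Optimizers

**Theorem 2.** *For every $\tau$ and every integer $1\le p\le\Gamma/\mu$, an optimizer of the form (3) with at most $p$ buffers satisfies*

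$$N(C)\le41\,p\left(\frac{\Gamma}{p\mu}\right)^{\frac{2p+1}{4p+1}} .$$

*For $p=\lceil\ln(\Gamma/\mu)\rceil$ this gives $N(C)\le47\sqrt{p\,\Gamma/\mu}$. For $\tau\le2$, one buffer achieves $N(C)\le10/\sqrt\mu$.*

**Remark 2.** The benefit of local steps is retained. When $\kappa\ge\tau$, the quantity $\Gamma/\mu$ has order $\kappa(1+\ln\tau)/\tau$. For $p=1$ and fixed $\tau$, the construction has $\gamma_0\asymp1$, $\gamma_1\asymp\kappa^{-1/5}$ and $1-\beta_1\asymp\kappa^{-3/5}$. It thus adds a weak momentum term with long memory to a nearly plain averaging step.

**Theorem 3.** *Every server optimizer satisfies $N(C)\ge1/(2\sqrt\mu)$. For each $\tau\ge3$ and $p\ge0$ there is $c_{\tau,p}>0$ such that every server optimizer with $p$ buffers satisfies*

$$N(C)\ge c_{\tau,p}\,\kappa^{\frac{2p+1}{4p+1}} .$$

**Theorem 4.** *For each $\tau\ge3$ there is $c_\tau>0$ such that every server optimizer, with any number of buffers, satisfies*

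$$N(C)\ge c_\tau\sqrt{\kappa\ln\kappa}.$$

**Remark 3.** Theorems 1–4 establish the last column of Table 1. They also show that order $\sqrt\kappa$ is attainable exactly when $\tau\le2$.

**Remark 4.** If $n$ local steps separate consecutive blocks, $A$ is replaced by $A^n$. All four theorems then hold with $\kappa$ replaced by $1/(1-(1-1/\kappa)^n)$, provided this is at least 2.

### 4.4 Impact of Partial Averaging on the Pseudo-Gradient

The following observation explains the threshold at three blocks and is not needed in the proofs. Let $P_j$ project onto block $j$, and freeze the server model. The pseudo-gradients then settle at $\Delta=\mathbf S^{-1}\boldsymbol\theta$, where

$$P_j\mathbf SP_{j'}=P_jA^{n}(I-A^\tau)^{-1}P_{j'},\qquad n=(j-j')\bmod\tau .$$

With two blocks, each follows the other by one step, and $\mathbf S$ is symmetric. With three, block 2 follows block 1 by one step, while block 1 follows block 2 by two steps. The pseudo-gradient then has a rotational part, which momentum amplifies. Each buffer can damp this rotation only over a limited band of frequencies.

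This effect occurs even with one worker, so it is unrelated to the discrepancy between local models.

### 4.5 Communication Cost

The optimizers of Theorem 2 send the same messages as plain partial averaging. Their only extra cost is the storage and updating of $p$ model-sized buffers at the server.

## 5 Related Work

**Partial Synchronization** – Lee et al. (2022) analyze cyclic blocks, and Maziane et al. (2026) analyze random coordinate subsets with communication overlap. Neither uses a server optimizer or obtains an accelerated rate. The evidence for Streaming DiLoCo in Douillard et al. (2025) is empirical.

**Server Optimizers** – Khaled et al. (2025) prove acceleration for local SGD with a Nesterov server step. Agarwala (2026) describes the effective spectrum seen by the server. Sharma et al. (2026) give an exact mean-square stability criterion for server Nesterov momentum. All three synchronize the whole model at once.

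The form (3) is known. It is quasi-hyperbolic momentum for $p=1$ (Ma and Yarats 2019) and a weighted version of aggregated momentum in general (Lucas et al. 2019). Our contribution is its tuning and its optimality under partial averaging.

**Frequency-Domain Methods** – Lemma 2 and the $\sqrt\kappa$ lower bound are the gain-margin argument of Tannenbaum (1980), applied to optimization by Ugrinovskii et al. (2023) and Wu et al. (2024). Geometrically spaced poles are a standard device in filter design (Oustaloup et al. 2000).

Complex spectra are known to obstruct momentum in games (Azizian et al. 2020). Goujaud et al. (2023) use roots of unity to show that heavy-ball momentum does not accelerate on non-quadratic functions. The factor $\ln\tau$ in Lemma 1 is analogous to the triangular-truncation factor for cyclic relaxation (Oswald 1994).

## 6 Conclusion

Replacing periodic averaging by partial averaging changes which server optimizers are optimal. From three blocks on, standard momentum gains only a constant factor in the worst case. Momentum on several time scales recovers the periodic rate up to an unavoidable factor of order $\sqrt{\ln\kappa}$.

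The results concern worst-case asymptotic rates of the expected iterates on quadratics, and we report no experiments. The lower bounds fix the local step size. They do not cover time-varying, nonlinear or block-dependent server rules. The upper bounds do not cover workers with different Hessians.

## References

- Agarwala, A. 2026. High dimensional theory of two-phase optimizers. arXiv:2603.26954.
- Azizian, W.; Scieur, D.; Mitliagkas, I.; Lacoste-Julien, S.; Gidel, G. 2020. Accelerating smooth games by manipulating spectral shapes. AISTATS.
- Douillard, A.; et al. 2023. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105.
- Douillard, A.; et al. 2025. Streaming DiLoCo with overlapping communication. arXiv:2501.18512.
- Goujaud, B.; Taylor, A.; Dieuleveut, A. 2023. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
- Hsu, T.-M. H.; Qi, H.; Brown, M. 2019. Measuring the effects of non-identical data distribution for federated visual classification. arXiv:1909.06335.
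- Khaled, A.; et al. 2025. Understanding outer optimizers in local SGD. arXiv:2509.10439.
- Lee, S.; Sahu, A. K.; He, C.; Avestimehr, S. 2022. Partial model averaging in federated learning. arXiv:2201.03789.
- Lucas, J.; Sun, S.; Zemel, R.; Grosse, R. 2019. Aggregated momentum. ICLR.
- Ma, J.; Yarats, D. 2019. Quasi-hyperbolic momentum and Adam for deep learning. ICLR.
- Maziane, Y.; Mahran, A.; Maranjyan, A.; Richtárik, P. 2026. LOSCAR-SGD. arXiv:2605.20866.
- McMahan, B.; et al. 2017. Communication-efficient learning of deep networks from decentralized data. AISTATS.
- Oswald, P. 1994. On the convergence rate of SOR: a worst case estimate. *Computing* 52.
- Oustaloup, A.; Levron, F.; Mathieu, B.; Nanot, F. 2000. Frequency-band complex noninteger differentiator. *IEEE Trans. Circuits Syst. I* 47.
- Polyak, B. T. 1964. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4.
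- Reddi, S.; et al. 2021. Adaptive federated optimization. ICLR.
- Sharma, N.; et al. 2026. Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients. arXiv:2610.22623.
- Tannenbaum, A. 1980. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control* 32.
- Ugrinovskii, V.; Petersen, I. R.; Shames, I. 2023. A robust control approach to asymptotic optimality of the heavy ball method. arXiv:2305.06593.
- Wang, J.; Tantia, V.; Ballas, N.; Rabbat, M. 2020. SlowMo. ICLR.
- Wu, W.; Chen, J.; Jovanović, M. R.; Georgiou, T. T. 2024. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882.

## Appendix

### A.1 Preliminaries

**Notations** – Write $\rho=\rho(C)$ and

$$\omega=e^{2\pi i/\tau},\qquad \Omega=\sum_j\omega^jP_j,\qquad G(z)=(I-A/z)^{-1},\qquad D(w)=\frac{w-1}{C(w)} .$$

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\tau$, except in the proof of Theorem 3, where they may also depend on $p$. The theorems rest on four lemmas, which are proved in A.6–A.9.

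**Lemma 1** (characteristic equation). *Let $w=z^\tau\ne0$, and suppose $w$ is not a pole of $C$.*

*(a) Suppose $w$ is an eigenvalue of a round map and $|\arg z|\le\pi/\tau$. Then there is $\xi\neq0$ such that*

$$(C-1)(w-1)(\xi+My)=wCy,\qquad y=(I-A^\tau/w)\xi,$$

*where $C=C(w)$ and*

$$M=M(z)=\frac1\tau\sum_{l=1}^{\tau-1}\left[\Omega^lG(z\omega^l)\Omega^{-l}-G(z\omega^l)\right],\qquad \|M\|\le4+2\ln\tau .$$

*(b) Let $q_0,\dots,q_{\tau-1}\in[0,1-1/\kappa]$, and suppose*

$$S(z)=\frac1\tau\sum_{l=0}^{\tau-1}\frac{z\omega^l}{z\omega^l-q_l}$$

*is finite. If $(C-1)(w-1)S(z)=wC$, then $\rho\ge|w|$. When $C(w)\ne0$, this equation reads $(w-1-D(w))S(z)=w$.*

**Lemma 2** (omitted segment).

*(a) If $\rho<1$, then $\rho>0$, $D(1)=0$ and $D(\infty)=\infty$. Moreover, $D$ has degree at most $p+1$ and omits $[-1,-\mu]$ on $|w|>\rho$.*

*(b) Let $W$ be analytic on $\operatorname{Re}x>0$ and omit $(-\infty,0]$. If $r>0$ and $W(r)>0$, then $|W(x)|\le W(r)\,x^2/r^2$ for all real $x\ge r$.*

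**Lemma 3** (instability test). *For each $\tau\ge3$ there is $\varepsilon_0>0$ with the following property. Suppose $f\ge1/8$ and $\delta>0$ satisfy $f\delta\le\varepsilon_0$, $\mu\le\varepsilon_0\delta^2$, and*

$$|D(1+s)-fs^2|\le\varepsilon_0\delta^2\quad\text{for all complex }s\text{ with }\delta/2\le|s|\le2\delta .$$

*Then $\rho>1$.*

For the last lemma, put $\sigma=1-1/w$ and let $0<r\le1$. The region $|w|\ge1/(1+r)$ becomes the disk $\mathcal D_r=\{|1-\sigma|\le1+r\}$. On this disk,

$$\operatorname{Re}\sigma\ge-r,\qquad|\sigma|\le3,\qquad|\sigma|^2\le2\operatorname{Re}\sigma+3r.\tag{4}$$

**Lemma 4** (stability test). *Let $C=1+1/E(\sigma)$, where $E$ is a real rational function without zeros or poles in $\mathcal D_r$. Suppose $E_0=E(0)>0$, $4rE_0\le\mu$, and $|E(\sigma)-E_0|\le J|\sigma|$ on $\mathcal D_r$. If a round map has an eigenvalue $w$ with $|w|\ge1/(1+r)$, then some unit vector $e$ satisfies*

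$$\operatorname{Re}E(\sigma)\le|\sigma|^2+2r(J+\|M\|)+\operatorname{Re}(\sigma\, e^*Me),\tag{5}$$

*where $M$ is the matrix of Lemma 1(a).*

**Change of Variable** – For $0<\varrho<1$, the map $x=(\zeta-\varrho)/(\zeta+\varrho)$ sends $|\zeta|>\varrho$ onto $\operatorname{Re}x>0$. It sends $\zeta=\infty$ to $x=1$ and $\zeta=1$ to $x=r$, where

$$r=\frac{1-\varrho}{1+\varrho},\qquad\zeta-1=\frac{2(x-r)}{(1+r)(1-x)} .\tag{6}$$

### A.2 Proof of Theorem 1

Assume $\rho<1$, and put $s=w-1$ and $\varepsilon=1-\beta$. Both methods have

$$D=\frac{s(s+\varepsilon)}{\gamma(1+ns)},$$

with $n=1$ for heavy-ball momentum and $n=1+\beta$ for Nesterov momentum.

For $\lambda\in[\mu,1]$, consider the roots $s_1,s_2$ of $s^2+(\varepsilon+\lambda\gamma n)s+\lambda\gamma$. Each solves $D=-\lambda$, apart from the root $w=0$ when $\beta=0$. Lemma 2(a) gives $|1+s_i|\le\rho$, so $1-\rho\le|s_i|<2$.

Taking $\lambda=1$ gives $\gamma=s_1s_2<4$. Taking $\lambda=\mu$ gives

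$$\frac{\varepsilon}{\mu\gamma}\le\left|\frac1{s_1}+\frac1{s_2}\right|\le2N(C).$$

Since $\mu\le\tau/\kappa$, it suffices to bound $\varepsilon/\gamma$ from below.

**Small $\gamma$** – In Lemma 1(b), take $q_1=1/2$ and all other $q_l=0$. Then

$$S(z)=1+\frac1{\tau(2z\omega-1)},$$

and $S(1)$ is not real because $\tau\ge3$. The equation to solve is $D-s+(1+s)/S(z)=0$, with $z=(1+s)^{1/\tau}$.

Substitute $s=\sqrt\gamma\,\zeta$. As $\gamma\to0$ and $\varepsilon/\sqrt\gamma\to0$, the function $D$ tends to $\zeta^2$ and the whole left side tends to $\zeta^2+1/S(1)$. The convergence is uniform for bounded $\zeta$ and $n\in[1,2]$.

The limit has a zero with positive real part. By Rouché's theorem, there is $c_0\in(0,1)$ such that $\gamma\le c_0$ and $\varepsilon\le c_0\sqrt\gamma$ produce a solution with $|w|>1$ and $D\ne0,\infty$. This contradicts $\rho<1$. Hence $\gamma\le c_0$ implies $\varepsilon/\gamma>c_0/\sqrt\gamma\ge\sqrt{c_0}$.

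**The Range $c_0<\gamma<4$** – Let $f=1/\gamma$ and $\delta=\min\{c_0\varepsilon_0/36,\,1/8\}$. If $\mu>\varepsilon_0\delta^2$, then $\kappa$ is bounded and $N(C)\ge1$ suffices. So assume $\mu\le\varepsilon_0\delta^2$.

If $\varepsilon\le\delta^2$, then for $|s|\le2\delta$,

$$|D-fs^2|=\frac{f|s|\,|\varepsilon-ns^2|}{|1+ns|}\le36f\delta^3\le\varepsilon_0\delta^2 .$$

Lemma 3 would then give $\rho>1$. Therefore $\varepsilon/\gamma>\delta^2/4$. ∎

### A.3 Proof of Theorem 2

**Construction** – Set

$$g=\Big(\frac{\Gamma}{p\mu}\Big)^{\frac1{4p+1}}\ge1,\qquad r=\frac{g^{-2p-1}}{40p},\qquad\epsilon_n=3g^{1-2n},$$

and define $C=1+1/E$ by

$$E(\sigma)=4\Gamma g^{-2p}+4\Gamma g\sum_{n=1}^p\frac{\epsilon_n\sigma}{\sigma+\epsilon_n}.$$

On the real line, $E$ increases between its poles, and $E(0)>0$. Its zeros are therefore simple and negative, and

$$\frac1E=c_0+\sum_n\frac{c_n}{\sigma+d_n}$$

with at most $p$ terms in the sum and all constants positive. With $\beta_n=1/(1+d_n)$ we have $1/(\sigma+d_n)=\beta_nw/(w-\beta_n)$. Hence $C$ has the form (3).

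**Stability** – Since $\epsilon_n\ge2r$, (4) gives $|\sigma+\epsilon_n|\ge\epsilon_n/2$ on $\mathcal D_r$. So we may take $J=8p\Gamma g$ in Lemma 4. Also $4rE_0=0.4\mu$. On $\mathcal D_r$,

$$\operatorname{Re}\frac{\epsilon_n\sigma}{\sigma+\epsilon_n}=\frac{\epsilon_n(|\sigma|^2+\epsilon_n\operatorname{Re}\sigma)}{|\sigma+\epsilon_n|^2}\ge\frac{\epsilon_n|\sigma|^2}{(|\sigma|+\epsilon_n)^2}-4r .$$

The total loss is $16p\Gamma gr+2r(J+\Gamma)\le0.85\,\Gamma g^{-2p}$. Therefore

$$\operatorname{Re}E-2r(J+\Gamma)>3\Gamma g^{-2p}+4\Gamma g|\sigma|\max_n\frac{\epsilon_n|\sigma|}{(|\sigma|+\epsilon_n)^2}\ge\Gamma|\sigma| .\tag{7}$$

The last inequality is immediate if $|\sigma|\le3g^{-2p}$. Otherwise $|\sigma|$ lies in one of the intervals $[\epsilon_n/g,\ g\epsilon_n]$, which cover $[3g^{-2p},3]$. The maximum is then at least $g/(1+g)^2\ge1/(4g)$.

By (7), $E$ has no zero in $\mathcal D_r$, so Lemma 4 applies. Since $\|M\|+3\le\Gamma$ and $|\sigma|\le3$, inequality (5) would imply $\operatorname{Re}E\le\Gamma|\sigma|+2r(J+\Gamma)$, contradicting (7). Hence $\rho\le1/(1+r)$ and

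$$N(C)\le1+1/r\le41p\,g^{2p+1}.$$

For $p=\lceil\ln(\Gamma/\mu)\rceil$ we have $g\le e^{1/4}$. Since $g^{2p+1}=\sqrt{g\,\Gamma/(p\mu)}$, the second bound follows.

**At Most Two Blocks** – Take $r=\sqrt\mu/9$ and $E=17r+4\sigma$. Then $C$ has the form (3) with one buffer, $J=4$, and $4rE_0\le\mu$. The only zero of $E$ lies outside $\mathcal D_r$.

For $\tau=1$ we have $M=0$. For $\tau=2$ we have $\operatorname{Re}z\ge0$, which gives

$$\|G(-z)\|\le1,\qquad\|G(-z)-G(-1)\|\le\tfrac12|1-1/z|\le\tfrac12|\sigma| .$$

Thus $\|M(z)\|\le1$ and $\|M(z)-M(1)\|\le|\sigma|/2$. The matrix $M(1)$ is real symmetric, so

$$\operatorname{Re}(\sigma e^*Me)\le|\operatorname{Re}\sigma|+|\sigma|^2/2 .$$

By (4), inequality (5) would give

$$17r+4\operatorname{Re}\sigma\le\tfrac32|\sigma|^2+|\operatorname{Re}\sigma|+10r\le4\operatorname{Re}\sigma+16.5r,$$

which is impossible. Hence $N(C)\le1+1/r\le10/\sqrt\mu$. ∎

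### A.4 Proof of Theorem 3

Assume $\rho<1$. Apply (6) with $\zeta=w$ and $\varrho=\rho$, and consider

$$W=\frac{D+\mu}{D+1}$$

as a function of $x$. By Lemma 2(a), it is a real rational function of degree at most $p+1$. It is analytic and omits $(-\infty,0]$ on $\operatorname{Re}x>0$. Also $W(r)=\mu$ and $W(1)=1$.

By Lemma 2(b), the positive function $\phi(x)=W(x)/x^2$ is non-increasing for $x>0$. Therefore

$$\Phi:=\phi(r)=\mu/r^2\ge\phi(1)=1 .$$

Since $N(C)\ge1/(2r)$, this proves the first claim. Now let $\tau\ge3$.

Cut $[r,1]$ at the moduli of the zeros and poles of $W$. This leaves at most $2p+3$ intervals. The *slope* $n$ of an interval $[\alpha,\alpha']$ is the number of zeros minus the number of poles of modulus at most $\alpha$, counted with multiplicity.

Factoring $W$ shows that, for $2\alpha\le|x|\le\alpha'/2$,

$$W(x)=kx^n\prod_{|\zeta|\le\alpha}\Big(1-\frac\zeta x\Big)^{\pm1}\prod_{|\zeta|\ge\alpha'}\Big(1-\frac x\zeta\Big)^{\pm1},\tag{8}$$

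where $\zeta$ runs over the zeros and poles and $k>0$. Together the two products have modulus $\asymp1$ and equal $1+O(\alpha/|x|+|x|/\alpha')$.

**Intervals with $n\ne2$** – If $\alpha'/\alpha\ge4$, then (8) gives

$$\frac{\phi(2\alpha)}{\phi(\alpha'/2)}\asymp\Big(\frac{\alpha'}{\alpha}\Big)^{2-n}.$$

For $n\ge3$, monotonicity of $\phi$ forces $\alpha'/\alpha=O(1)$. For $n\le1$ we obtain $\alpha'/\alpha\lesssim\phi(\alpha)/\phi(\alpha')$. This last bound thus holds for every interval with $n\neq2$, including the short ones. The product of $\alpha'/\alpha$ over these intervals is $O(\Phi)$.

**Intervals with $n=2$** – There are at most $p$ of them. The first requires two zeros, each later one requires at least one further zero, and $W$ has at most $p+1$ zeros.

We claim that each satisfies $\alpha'/\alpha\lesssim\Phi^2$. Put $\Lambda=\sqrt{\alpha'/\alpha}$ and $\delta=\sqrt{\alpha\alpha'}$, so that

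$$r\Lambda\le\delta\le1/\Lambda .$$

Suppose $\Lambda\ge T\Phi$ for a large constant $T$. Evaluating (8) at $x=\delta$ and using $1\le\phi(\delta)\le\Phi$ gives $1/2\le k\le2\Phi$.

Let $s=w-1$ satisfy $\delta/2\le|s|\le2\delta$. By (6) and (8),

$$x=\frac s2\,(1+O(1/\Lambda)),\qquad W=kx^2(1+O(1/\Lambda)).$$

Moreover $|W|=O(\Phi\delta^2)=O(1/\Lambda)$, and $\mu=\Phi r^2\le\delta^2/(T\Lambda)$. Consequently

$$D=\frac{W-\mu}{1-W}=fs^2\,(1+O(1/\Lambda)),\qquad f=\frac k4\in\Big[\frac18,\frac\Phi2\Big].$$

It follows that $|D-fs^2|=O(\delta^2/T)$, $f\delta\le1/T$ and $\mu\le\delta^2/T$. For large $T$, Lemma 3 gives $\rho>1$, a contradiction. This proves the claim.

**Final Result** – Multiplying the ratios $\alpha'/\alpha$ over all intervals gives

$$1/r\lesssim\Phi^{2p+1}=(\mu/r^2)^{2p+1}.$$

Hence $r^{4p+1}\lesssim\mu^{2p+1}$. The theorem follows from $N(C)\ge1/(2r)$ and $\mu\le\tau/\kappa$. ∎

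### A.5 Proof of Theorem 4

Assume $\rho<1$. Plain averaging has $N\ge\kappa/\tau$, so we may also assume $C\not\equiv1$. Define the rational functions

$$Z(w)=\frac{wC}{(C-1)(w-1)}=\frac{w}{w-1-D},$$

$$X(z)=\tau Z(z^\tau)-(\tau-2)-\frac{z\omega}{z\omega-1/2},\qquad R(z)=z\Big(1-\frac1{X(z)}\Big).$$

Then $X=z/(z-R)$. Since $D(1)=0$, the function $X$ has a pole at $z=1$, so $R(1)=1$. Since $C(\infty)$ is finite, $Z(\infty)\ne1$. Hence $X(\infty)\ne1$ and $R(\infty)=\infty$.

**An Omitted Segment** – Suppose $R(z)=q\in[0,1-1/\kappa]$. Choose $q_0=q$, $q_1=1/2$ and all other $q_l=0$. For all but finitely many $z$, we then have $S(z)=Z(z^\tau)$, and Lemma 1(b) gives $|z|^\tau\le\rho$.

The open mapping theorem removes the exceptions. Indeed, every point mapped into the segment is a limit of other such points. Thus $R$ omits $[0,1-1/\kappa]$ on $|z|>\varrho:=\rho^{1/\tau}$.

Apply (6) with $\zeta=z$, and note that $1-\rho\le2\tau r$. As a function of $x$,

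$$W=1-\frac{1-1/\kappa}{R}$$

is analytic and omits $(-\infty,0]$ on $\operatorname{Re}x>0$. It satisfies $W(r)=1/\kappa$ and $W(1)=1$. With $\Phi=1/(\kappa r^2)$, Lemma 2(b) gives

$$\Phi\ge1,\qquad|W(x)|\le\Phi x^2\quad(x\ge r).\tag{9}$$

**The Imaginary Part of $W$** – Let $x$ be real with $2r\le x\le1/(16\Phi)$. By (6), $z$ is real and $x/2\le z-1\le3x$. By (9),

$$|R-1|=\frac{|W-1/\kappa|}{|1-W|}\le2\Phi x^2\le\frac x8 .$$

Hence $|z-R|\ge x/4$, and $X(z)$ is finite. Since $Z(z^\tau)$ is real, the two expressions for $X$ give

$$\frac{z\operatorname{Im}R}{|z-R|^2}=\operatorname{Im}X=\frac{z\sin(2\pi/\tau)}{2|z\omega-1/2|^2}.$$

For $\tau\ge3$ it follows that $\operatorname{Im}R\gtrsim x^2$. Therefore $\operatorname{Im}W=(1-1/\kappa)\operatorname{Im}R/|R|^2\gtrsim x^2$.

Write $\sqrt W=U+iV$ with $U>0$. Since $2UV=\operatorname{Im}W$ and $U\le\sqrt\Phi\,x$,

$$V(x)\gtrsim\frac{x}{\sqrt\Phi}\qquad\text{for }2r\le x\le\frac1{16\Phi}.\tag{10}$$

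**An Integral Bound** – The function $\sqrt W$ has positive real part on the right half-plane. By the Herglotz representation, there are $a\ge0$, $a'\in\mathbb R$ and a positive measure $\mathfrak m$ such that

$$\sqrt{W(x)}=ax+ia'+\int_{\mathbb R}\Big(\frac1{x-it}-\frac{it}{1+t^2}\Big)d\mathfrak m(t).$$

At $x=r$ this gives

$$\int\frac{d\mathfrak m(t)}{r^2+t^2}\le\frac{U(r)}r=\sqrt\Phi .$$

For real $x>0$, differentiation gives

$$\frac{|V'(x)|}x\le\int\frac{2|t|\,d\mathfrak m(t)}{(x^2+t^2)^2}\le\int\frac{2\,d\mathfrak m(t)}{(x^2+t^2)^{3/2}} .$$

Since $\int_r^\infty(x^2+t^2)^{-3/2}dx\le1/(r^2+t^2)$, we obtain $\int_r^\infty|V'(x)|\,dx/x\le2\sqrt\Phi$.

Suppose the interval in (10) is non-empty. Integrate by parts over it. The boundary term at the upper end is negative, and the one at the lower end is at most $\sqrt\Phi$ by (9). Thus

$$\frac1{\sqrt\Phi}\ln\frac1{32\Phi r}\lesssim\int_{2r}^{1/(16\Phi)}\frac{V(x)}{x^2}\,dx\le3\sqrt\Phi .$$

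**Final Result** – Since $\Phi r=\sqrt{\Phi/\kappa}$, we have shown

$$\Phi\gtrsim\ln\Big(\tfrac1{32}\sqrt{\kappa/\Phi}\Big).$$

This is trivially true if the interval is empty. Together with $\Phi\ge1$, it implies $\Phi\gtrsim\ln\kappa$, as one sees by separating $\Phi\le\sqrt\kappa$ from $\Phi>\sqrt\kappa$. Finally, $N(C)\ge1/(2\tau r)=\sqrt{\kappa\Phi}/(2\tau)$. ∎

### A.6 Proof of Lemma 1

An eigenvector of the round map with eigenvalue $w\neq0$ corresponds to a non-zero complex solution whose state is multiplied by $w$ in each round. Let $\mathbf u_k$ be the mean model after iteration $k$, and read block indices modulo $\tau$.

The server changes only block $k$ at iteration $k$. So there are vectors $y$ and $h$ with

$$\mathbf u_k-A\mathbf u_{k-1}=z^kP_ky,\qquad P_k\mathbf u_k=z^kP_kh .$$

The value broadcast at iteration $k$ is $z^kP_kh$. The previous broadcast of that block was $z^kP_kh/w$. The pseudo-gradient is therefore $z^kP_k(y-(1-1/w)h)$.

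Since $w$ is not an eigenvalue of $B$, the buffers are determined by the pseudo-gradient. Rule (1) becomes $\theta^+-\theta=-C(w)\Delta$, that is,

$$(C-1)(w-1)h=wCy.\tag{11}$$

The sequence $z^{-k}\mathbf u_k$ is periodic, so $\mathbf u_k=\sum_{l=0}^{\tau-1}(z\omega^l)^k\xi_l$ for some vectors $\xi_l$. Using $P_k=\frac1\tau\sum_l\omega^{lk}\Omega^{-l}$ and comparing Fourier coefficients gives

$$\Big(I-\frac A{z\omega^l}\Big)\xi_l=\frac1\tau\,\Omega^{-l}y,\qquad h=\sum_l\Omega^l\xi_l.\tag{12}$$

Conversely, every solution of (11) and (12) defines such a solution of the recursion.

**Part (a)** – Let $l\ne0$ and $n=\min\{l,\tau-l\}$. The angle between $z\omega^l$ and the positive axis is at least $(2n-1)\pi/\tau$. Hence $|1-q/(z\omega^l)|\ge(2n-1)/\tau$ for all $q\ge0$, and $\|G(z\omega^l)\|\le\tau/(2n-1)$. Summing,

$$\|M\|\le4\sum_{n\le\tau/2}\frac1{2n-1}\le4+2\ln\tau .$$

Put $\xi=\xi_0+\frac1\tau\sum_{l\ne0}G(z\omega^l)y$. By (12), $h=\xi+My$. The geometric sum formula and the case $l=0$ of (12) give

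$$(I-A^\tau/w)\xi=\frac1\tau\sum_{l=0}^{\tau-1}\sum_{n=0}^{\tau-1}\Big(\frac A{z\omega^l}\Big)^ny=y .$$

If $\xi=0$, then $y$, $h$ and all $\xi_l$ vanish, so the whole solution is zero. Thus $\xi\ne0$, and (11) is the claimed equation.

**Part (b)** – Give each block two real coordinates and identify $\mathbb R^{2\tau}$ with $\mathbb C^\tau$. Let $\mathbf 1$ be the all-ones vector. Let $A$ be the Hermitian matrix with orthogonal eigenvectors $\Omega^{-l}\mathbf 1$ and eigenvalues $q_l$. As a real matrix, $A$ is symmetric and admissible.

For $y=\mathbf 1$, equations (12) are solved by

$$\xi_l=\frac{\Omega^{-l}\mathbf 1}{\tau\,(1-q_l/(z\omega^l))},\qquad h=S(z)\mathbf 1 .$$

The hypothesis is then exactly (11). The server coefficients are real, so this is a non-zero real trajectory in $\mathbb R^{2\tau}$. Its norm is multiplied by $|w|$ in each round. ∎

### A.7 Proof of Lemma 2

**Part (a)** – For $A=qI$ the blocks decouple, and each has $\Delta=\lambda\theta$ with $\lambda=1-q^\tau$. Every solution of $w-1+\lambda C(w)=0$ is then an eigenvalue, and $\lambda$ can be any number in $[\mu,1]$.

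So $\rho<1$ forces $C(1)\ne0$, and $D$ omits $[-1,-\mu]$ on $|w|>\rho$. The function $C$ has degree at most $p$ and is finite at infinity. This gives the claims about $D(1)$, $D(\infty)$ and the degree. A non-constant rational function cannot omit a segment on $\mathbb C\setminus\{0\}$, so $\rho>0$.

**Part (b)** – The function $\psi=\sqrt W$ maps the right half-plane into itself. By the Schwarz–Pick lemma,

$$\frac{|\psi(x)|-\psi(r)}{|\psi(x)|+\psi(r)}\le\left|\frac{\psi(x)-\psi(r)}{\psi(x)+\psi(r)}\right|\le\frac{x-r}{x+r}.$$

This rearranges to $|\psi(x)|\le\psi(r)\,x/r$. ∎

### A.8 Proof of Lemma 3

Let

$$\nu_0=\frac1{\tau(1-\omega)},\qquad\operatorname{Im}\nu_0=\frac{\cot(\pi/\tau)}{2\tau}>0,\qquad\lambda=|f-\nu_0|\,\delta^2 .$$

The hypotheses give $\delta\le8\varepsilon_0$ and $\lambda=O(\varepsilon_0\delta)$. If $\varepsilon_0\le\operatorname{Im}\nu_0$, they also give $\lambda\ge\mu$. So $q=(1-\lambda)^{1/\tau}$ is admissible when $\varepsilon_0$ is small.

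Take $q_1=0$ and all other $q_l=q$. Put $w=1+s$ and $z=w^{1/\tau}$, with $s$ in the annulus. If all $q_l$ were equal to $q$, we would have $S=w/(w-q^\tau)$. Correcting the term $l=1$ gives

$$\frac{S(z)}w=\frac1{s+\lambda}+\nu,\qquad\nu=\frac q{\tau w(q-z\omega)}=\nu_0+O(\varepsilon_0).$$

The equation of Lemma 1(b) becomes

$$D+\lambda-\nu(s-D)(s+\lambda)=0 .$$

On the annulus, $D=fs^2+O(\varepsilon_0\delta^2)=O(\varepsilon_0\delta)$. The left side is therefore analytic there and equals

$$(f-\nu_0)s^2+\lambda+O(\varepsilon_0\delta^2).\tag{13}$$

Write $f-\nu_0=|f-\nu_0|e^{-i\varphi}$ with $0<\varphi<\pi$. The main part of (13) is $(f-\nu_0)(s-s_0)(s+s_0)$, where

$$s_0=-i\delta e^{i\varphi/2},\qquad\operatorname{Re}s_0=\delta\sin(\varphi/2)\ge\tfrac\delta2\sin\varphi .$$

The disk $|s-s_0|\le\frac\delta4\sin\varphi$ lies in the annulus and in $\operatorname{Re}s>0$. On its boundary, the main part has modulus at least

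$$|f-\nu_0|\cdot\frac{\delta\sin\varphi}4\cdot\delta=\frac{\delta^2\operatorname{Im}\nu_0}4 .$$

For small $\varepsilon_0$, Rouché's theorem gives a solution in the disk, and this solution has $|w|>1$. There $S$ is finite, and $D$ is finite and non-zero because $|fs^2|\ge\delta^2/32$. Lemma 1(b) gives $\rho>1$. ∎

### A.9 Proof of Lemma 4

Since $E$ has no zeros in $\mathcal D_r$, the eigenvalue $w$ is not a pole of $C$. For each eigenvalue $Q$ of $A^\tau$, put $\lambda=1-Q\ge\mu$ and

$$\lambda'=\max\{\lambda,2rQ\},\qquad a=\lambda+Q\sigma,\qquad a'=\lambda'+Q\sigma,$$

$$t=\frac\lambda{a'},\qquad\chi=1-\frac a{a'}=\frac{\lambda'-\lambda}\lambda\,t .$$

We use the same letters for the corresponding functions of the symmetric matrix $A^\tau$. By (4), $\operatorname{Re}a'\ge\lambda'/2>0$, so $a'$ is invertible.

In Lemma 1(a) we have $y=a\xi$. Multiplying its equation by $E/w$ gives

$$(Ea+\lambda(1-\sigma))\xi=\sigma Ma\xi .$$

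With $e=a'\xi/\|a'\xi\|$, this becomes

$$\big(E(1-\chi)+t(1-\sigma)\big)e=\sigma M(1-\chi)e.\tag{14}$$

Three scalar estimates hold for every $Q$.

1. We have $\operatorname{Re}t=\lambda\operatorname{Re}a'/|a'|^2\ge|t|^2/2$. Hence $|\sigma t|\le|t|^2/4+|\sigma|^2\le\frac12\operatorname{Re}t+|\sigma|^2$.
2. Since $0\le(\lambda'-\lambda)/\lambda\le2r/\mu$ and $4rE_0\le\mu$, we have $\operatorname{Re}(E_0\chi)\le\frac12\operatorname{Re}t$.
3. If $\chi\ne0$, then $a'=Q(\sigma+2r)$ and $\lambda'-\lambda\le2rQ$. By (4), $|\sigma|\le|\sigma+2r|$, so $|\sigma\chi|\le2r$. Hence $|(E-E_0)\chi|\le2rJ$.

Together they give

$$\operatorname{Re}\big(E(1-\chi)+t(1-\sigma)\big)\ge\operatorname{Re}E-2rJ-|\sigma|^2 .$$

Multiply (14) by $e^*$ and take real parts. The left side is at least $\operatorname{Re}E-2rJ-|\sigma|^2$. By the third estimate, the right side is at most $\operatorname{Re}(\sigma e^*Me)+2r\|M\|$. This proves (5). ∎
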